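\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\dt}{\,\d t}
\newcommand{\epsi}{\varepsilon}
\newcommand{\Rz}{{\mathbb R}}
\newcommand{\calL}{\mathcal L}
\newcommand{\calB}{\mathcal B}
\newcommand{\calU}{\mathcal U}
\begin{document}

\title[Generic well-posedness and worst-case control]{Generic
well-posedness and worst-case control of generalized gradient flows
with smooth dissipation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study forced generalized gradient flows in a separable Hilbert
space. The energy is any $C^{1,1}$ perturbation of a convex, lower
semicontinuous functional, is bounded below, and is subdifferentiable
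at the initial state. No compactness is assumed. The dissipation has
growth $p\geq2$, is Lipschitz in the state, and has a Lipschitz,
positive definite Hessian away from zero velocity. Solutions need not
be unique. We prove that for a dense $G_\delta$ set of forces there is
exactly one solution, to which all minimizing sequences of the De
Giorgi functional converge. Moreover, every solution, for every force,
is a strong limit of such uniquely determined solutions. Hence, for
continuous target functionals and open sets of controls, the best-case
and the worst-case optimal control problems have the same value.
\end{abstract}

\maketitle

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

The subject of this paper is the optimal control problem
\begin{equation}\label{eq:best}
  \min\{F(u,y) \ : \ u\in U, \ y\in S(u)\}.
\end{equation}
The control $u:[0,T]\to H$ is a force with values in a Hilbert space,
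$F$ is a nonnegative target functional, and $S(u)$ collects the
solutions of the {\it generalized gradient flow}
\begin{equation}\label{eq:flow}
  D\psi(y,y')+\partial\phi(y)\ni u \ \ \text{a.e. in} \ (0,T),
  \qquad y(0)=y_0 .
\end{equation}
Here $\phi$ is an energy, $\psi$ is a dissipation potential, and
$D\psi$ is its gradient in the second variable. If $\psi$ does not
depend on $y$, this is a {\it doubly nonlinear} equation.

{\sc Portinale \& Stefanelli} \cite{PS} approximate \eqref{eq:best} by
minimizing $E_\epsi=F+\epsi^{-1}G$, where
$$G(u,y)=\int_0^T\Big(\psi(y,y')+\psi^*(y,u{-}\partial\phi(y))-(u,y')\Big)\dt
+\phi(y(T))-\phi(y_0)$$
is the {\it De Giorgi} functional, which is nonnegative and vanishes
exactly on solutions. Under compactness assumptions, they show that
minimizers of $E_\epsi$ accumulate at solutions of \eqref{eq:best} as
$\epsi\to0$.

When $\psi$ is not quadratic, $S(u)$ may contain several elements, even
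for a convex energy in the plane (see Subsection \ref{sec:ex}). In this
case, both \eqref{eq:best} and its penalization select the most
favorable state, although the controller only chooses $u$. Once the
computed control is applied, the system may follow a different
trajectory. The value which can be guaranteed is rather
\begin{equation}\label{eq:worst}
  \inf_{u\in U}J(u), \qquad J(u):=\sup_{y\in S(u)}F(u,y),
\end{equation}
where we set $J(u)=\infty$ if $S(u)$ is empty. It is therefore natural
to ask whether the states found by penalization can be enforced by an
open-loop control.

We answer this question for nonsmooth energies and smooth dissipations.
The energy is any $C^{1,1}$ perturbation of a convex, lower
semicontinuous functional, provided that it is bounded below and
$\partial\phi(y_0)\neq\emptyset$. Its subdifferential may be
multivalued and its sublevels need not be compact. The dissipation has
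growth $p\geq2$, is Lipschitz in the state, and has a Lipschitz,
positive definite Hessian away from zero velocity, see (A1)--(A3)
below. With $q=p/(p-1)$, Theorems \ref{thm:main} and \ref{thm:control}
state the following.
\begin{itemize}
\item[1.] For all $u$ in a dense $G_\delta$ subset of $L^q(0,T;H)$,
  problem \eqref{eq:flow} has exactly one solution $y$, and
  $y_n\to y$ in $W^{1,p}(0,T;H)$ whenever $u_n\to u$ and
  $G(u_n,y_n)\to0$.
\item[2.] {\it Every} pair $(u,y)$ with $y\in S(u)$ is a strong limit
  of such well-posed pairs.
\item[3.] If $F$ is continuous and $U$ is open, the infima in
  \eqref{eq:best} and \eqref{eq:worst} agree. If instead $U$ and the
  sublevels of $\phi$ are compact, as in \cite{PS}, the limit of the
  penalized values can be guaranteed up to any error, by controls
  arbitrarily close to $U$.
\end{itemize}

Existence for doubly nonlinear equations under compactness assumptions
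goes back to {\sc Colli \& Visintin} \cite{CV,Colli}, see also
\cite{MRS} and the direct method of \cite{PRS}. The classical
uniqueness results ask for one of the two operators to be linear and
selfadjoint \cite{CV} or, in the rate-independent case, for a smooth
and uniformly convex energy \cite{MT}. Convexity of $\phi$ does not
make the flow contractive \cite{OS}. For a scalar equation, {\sc Hynd
\& Lindgren} \cite{HL} prove uniqueness of viscosity solutions and
observe how little is known in general. {\sc Orrieri, Scarpa, \&
Stefanelli} \cite{OSS} obtain uniqueness in law for a class of doubly
nonlinear equations by adding noise.

Statement 1 is in the spirit of the theorems of {\sc Orlicz}
\cite{Orlicz} and {\sc Lasota \& Yorke} \cite{LY}, whose Baire argument
we follow. There, the whole vector field is perturbed, so that it can
be taken locally Lipschitz. Here the operators are fixed and only the
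force varies, as in the work of {\sc Fursikov} \cite{Fursikov} on the
Navier--Stokes system. Statement 2 is a {\it reverse approximation}
result in the sense of \cite{MR}. {\sc Flei{\ss}ner \& Savar\'e}
\cite{FS} prove one for gradient flows of $C^1$ energies in finite
dimensions, by perturbing the energy within the minimizing-movements
scheme. In the language of control, such a perturbation is a feedback.
To the best of our knowledge, none of the statements 1--3 was known for
general convex energies, even in finite dimensions.

The difficulty is that there is no obvious class of stable trajectories
to approximate with. In Subsection \ref{sec:ex}, uniqueness fails even
for a constant trajectory. We proceed by joining nearby states by an
arc with square-integrable acceleration. Along the arc, we replace the
force $\partial\phi$ by its Moreau--Yosida approximation with parameter
$\lambda$, taken in the moving metric $D^2\psi$. It turns out that the
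resulting control confines {\it all} solutions of the {\it original}
equation to a tube of width of order $\lambda$. The control depends on
$\lambda$, but stays in a fixed small ball as $\lambda\to0$. Arbitrary
precision is thus available at a fixed small price, and finitely many
arcs can be concatenated.

Let us make the limits of the result explicit. The smoothness of $\psi$
refers to the norm of $H$. This covers the model case
$\psi(y,v)=\beta(y)\|v\|^p$ of \cite{PS} for $p\geq2$, as well as
viscous PDE systems with arbitrary convex constraints (Subsection
\ref{sec:appl}). It excludes dry friction and nonquadratic local
dissipations on $L^2(\Omega)$. Moreover, the control acts on all
components and is perturbed in $L^q$, so that pointwise control
constraints need not be preserved.

Section \ref{sec:setup} collects the assumptions and two preliminary
lemmas. In Section \ref{sec:lip} we reduce the problem to Lipschitz
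trajectories. The construction of the control is the content of Section
\ref{sec:steer}. The main theorems and some examples are in Section
\ref{sec:main}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Abstract setup}\label{sec:setup}

Throughout, $H$ is a real separable Hilbert space with product
$(\cdot,\cdot)$ and norm $\|\cdot\|$. We fix $T>0$ and $p\geq2$, and set
$q=p/(p-1)\leq2$. We write $L^r$ and $W^{1,p}$ for $L^r(0,T;H)$ and
$W^{1,p}(0,T;H)$, and $\|\cdot\|_r$ for the $L^r$ norm on the time
interval at hand. Operators are identified with their graphs. The
letters $c$ and $C$ denote positive constants whose value may vary.

Our standing assumptions are the following.
\begin{itemize}
\item[(A1)] $\phi=\phi_1+\phi_2$ is bounded below, where
  $\phi_1:H\to(-\infty,\infty]$ is convex, proper, and lower
  semicontinuous and $\phi_2:H\to\Rz$ has a Lipschitz gradient
  $D\phi_2$. There exists $\xi_0\in\partial\phi_1(y_0)$.
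\item[(A2)] $\psi:H\times H\to[0,\infty)$ is convex and differentiable
  in its second variable, $\psi(y,0)=0$, and $\psi(y,v)\geq c\|v\|^p$.
  With $m=1+\|v\|+\|\tilde v\|$,
  $$\|D\psi(y,v)-D\psi(\tilde y,\tilde v)\|\leq
  Cm^{p-2}\|v-\tilde v\|+Cm^{p-1}\|y-\tilde y\|.$$
\item[(A3)] For all $R\geq1$, the Hessian $D^2\psi$ in the second
  variable exists, is Lipschitz, and is uniformly positive definite on
  $$K_R:=\{(y,v) \ : \ \|y\|\leq R, \ 1/R\leq\|v\|\leq R\}.$$
\end{itemize}
Assumption (A2) entails $D\psi(y,0)=0$, $(D\psi(y,v),v)\geq c\|v\|^p$,
and
\begin{equation}\label{eq:growth}
  \|D\psi(y,v)\|\leq C(1+\|v\|)^{p-1},\quad
  |\psi(y,v)-\psi(\tilde y,v)|\leq C(1+\|v\|)^p\|y-\tilde y\|.
\end{equation}
We abbreviate $A(y,v):=D\psi(y,v)+D\phi_2(y)$. By the H\"older
inequality, if $v$ and $\tilde v$ range in a bounded subset of $L^p$,
then
\begin{equation}\label{eq:nem}
  \|A(y,v)-A(\tilde y,\tilde v)\|_q\leq
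  C\big(\|y-\tilde y\|_\infty+\|v-\tilde v\|_p\big),
\end{equation}
and the same holds for $D\psi$.

A {\it solution with forcing $u\in L^q(I;H)$} on a compact interval $I$
is a curve $y\in W^{1,p}(I;H)$ such that
$\xi:=u-A(y,y')\in\partial\phi_1(y)$ a.e. The set $S(u)$ consists of
the solutions on $[0,T]$ with $y(0)=y_0$. We use the classical chain
rule \cite[Lemme 3.3]{Brezis73}, \cite[Lemma 4.1]{Colli}: if
$y\in W^{1,p}(I;H)$, $\xi\in L^q(I;H)$, and $\xi\in\partial\phi_1(y)$
a.e., then $\phi_1\circ y$ is absolutely continuous on $I$, with
derivative $(\xi,y')$. In particular, solutions satisfy
\begin{equation}\label{eq:energy}
  (\phi\circ y)'=(u-D\psi(y,y'),y')\leq-c\|y'\|^p+C\|u\|^q .
\end{equation}

Let $\psi^*\geq0$ be the conjugate of $\psi$ in the second variable and
$$\Gamma(y,v,w):=\psi(y,v)+\psi^*(y,w)-(w,v)\geq0 .$$
As $\partial\phi_1$ may be multivalued, we define the De Giorgi
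functional on $L^q\times W^{1,p}$ by
$$G(u,y):=\inf\left\{\int_0^T\Gamma\big(y,y',u{-}D\phi_2(y){-}\xi\big)\dt
\ : \ \xi\in L^q, \ \xi\in\partial\phi_1(y) \ \text{a.e.}\right\}$$
if $y(0)=y_0$, and by $G(u,y)=\infty$ otherwise. By the chain rule, this
is the functional of the Introduction in the single-valued case.

\begin{lemma}[Dissipation]\label{lem:diss}\
\begin{itemize}
\item[1.] Let $(y,v)\in K_R$ and $s\in H$. Set
  $\sigma=D\psi(y,v+s)-D\psi(y,v)$ and $g(s)=\|s\|^2+\|s\|^p$. With
  constants depending on $R$,
  $$(\sigma,s)\geq c\,g(s),\quad \|\sigma\|\leq C(\|s\|+\|s\|^{p-1}),\quad
  \|\sigma-D^2\psi(y,v)s\|\leq C g(s).$$
\item[2.] Let $y_n\in L^\infty$, $w_n\in L^q$, and let $v_n$ be bounded
  in $L^p$. If $\int_0^T\Gamma(y_n,v_n,w_n)\dt\to0$, then
  $w_n-D\psi(y_n,v_n)\to0$ in $L^q$.
\end{itemize}
\end{lemma}

\begin{proof}
Ad 1. The second inequality is contained in (A2). If $\|s\|\leq1/(2R)$,
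the other two follow from (A3) on $K_{2R}$. Let $\|s\|>1/(2R)$. The
third inequality then follows from the second. Since
$t\mapsto(D\psi(y,v+ts),s)$ is nondecreasing, the previous case gives
$(\sigma,s)\geq c\|s\|$, which proves the first inequality for bounded
$s$. For large $s$, convexity gives
$(\sigma,s)\geq c\|v+s\|^p-C(1+\|s\|)$.

Ad 2. By the definition of $\psi^*$ and (A2), for all $h\in H$,
$$(w-D\psi(y,v),h)\leq\Gamma(y,v,w)+C(1+\|v\|+\|h\|)^{p-2}\|h\|^2 .$$
Integrate and take the supremum over $h\in L^p$ with $\|h\|_p=a\leq1$.
This gives $\limsup_n\|w_n-D\psi(y_n,v_n)\|_q\leq Ca$, and $a>0$ is
arbitrary.
\end{proof}

\begin{lemma}[Closedness]\label{lem:closed}
Let $u_n\to u$ in $L^q$ and $G(u_n,y_n)\to0$. Then,
\begin{itemize}
\item[1.] for large $n$, one has $y_n\in S(\tilde u_n)$ with
  $\tilde u_n\to u$ in $L^q$;
\item[2.] if $y_n\to y$ uniformly, then $y\in S(u)$ and $y_n\to y$ in
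  $W^{1,p}$.
\end{itemize}
In particular, $G(u,y)=0$ iff $y\in S(u)$.
\end{lemma}

\begin{proof}
Ad 1. As $\psi^*\geq0$ and $\phi$ is bounded below, the chain rule gives
$c\|y_n'\|_p^p\leq G(u_n,y_n)+\|u_n\|_q\|y_n'\|_p+C$. Hence $y_n'$ is
bounded in $L^p$. Choose $\xi_n$ almost optimal in the definition of
$G$, set $\tilde u_n=A(y_n,y_n')+\xi_n$, and use Lemma \ref{lem:diss}.2.

Ad 2. It suffices to argue along subsequences. We have
$y_n'\rightharpoonup y'$ in $L^p$ and, by \eqref{eq:growth},
$\xi_n\rightharpoonup\xi$ in $L^q$. The strong $\times$ weak closedness
of $\partial\phi_1$ yields $\xi\in\partial\phi_1(y)$ a.e. By the chain
rule and lower semicontinuity,
$\liminf_n\int_0^T(\xi_n,y_n')\dt\geq\int_0^T(\xi,y')\dt$. Therefore
$\limsup_n\int_0^T(A(y_n,y_n'),y_n'-y')\dt\leq0$. In view of
\eqref{eq:nem}, the nonnegative functions
$$e_n:=(D\psi(y,y_n')-D\psi(y,y'),y_n'-y')$$
tend to $0$ in $L^1(0,T)$ and, along a subsequence, a.e. It follows that
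$y_n'\to y'$ a.e., by Lemma \ref{lem:diss}.1 where $y'\neq0$ and by (A2)
where $y'=0$. Since $\|y_n'\|^p\leq C(e_n+1+\|y'\|^p)$, the convergence
holds in $L^p$. By \eqref{eq:nem}, we conclude that $A(y,y')+\xi=u$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Lipschitz trajectories}\label{sec:lip}

We call $(u,y)$ a {\it Lipschitz pair} if $y(0)=y_0$ and
$u=A(y,y')+\xi$, where $t\mapsto(y(t),\xi(t))$ is a Lipschitz curve in
the graph of $\partial\phi_1$. Such pairs are obtained from discrete
data by means of the parametrization of {\sc Minty} \cite{Minty}. Given
$\tau=T/N$, we write $t_i=i\tau$, $I_i=[t_{i-1},t_i]$, and
$v_i=(y_i-y_{i-1})/\tau$.

\begin{lemma}[Interpolation]\label{lem:minty}
Let $(y_i,\xi_i)\in\partial\phi_1$ for $i=0,\dots,N$ and
$\gamma\in(0,1)$. There is a Lipschitz curve $(y,\xi)$ in
$\partial\phi_1$ which takes the value $(y_i,\xi_i)$ at $t_i$ and
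satisfies
$$\int_{I_i}\|y'-v_i\|^p\dt\leq3^{p-1}\gamma\tau\|v_i\|^p,\qquad
\max_{I_i}\|\xi-\xi_i\|\leq\frac2\gamma\|\xi_i-\xi_{i-1}\| .$$
\end{lemma}

\begin{proof}
Let $(\ell,m)$ be the affine interpolant of the data on $I_i$. If $\ell$
or $m$ is constant, this curve lies in $\partial\phi_1$ and we are done.
Otherwise, set
$$\mu=\gamma^2\|v_i\|/\|m'\|,\quad
y=(I+\mu\partial\phi_1)^{-1}(\ell+\mu m),\quad \xi=m+(\ell-y)/\mu .$$
This is a Lipschitz curve in $\partial\phi_1$ with the required
endpoints. By monotonicity $(y',\xi')\geq0$, so that
$\|y'\|^2\leq(y',v_i+\mu m')$. In particular, $\|y'\|\leq2\|v_i\|$.
Since $y'$ has mean $v_i$, we also get
$$\frac1\tau\int_{I_i}\|y'-v_i\|^2\dt\leq\mu(v_i,m')\leq\gamma^2\|v_i\|^2 .$$
Hence $\int_{I_i}\|y'-v_i\|\dt\leq\gamma\tau\|v_i\|$, which gives the
first bound. The second follows from
$\|\xi-m\|\leq\gamma\tau\|v_i\|/\mu=\|\xi_i-\xi_{i-1}\|/\gamma$.
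\end{proof}

\begin{proposition}[Density]\label{prop:dense}\
\begin{itemize}
\item[1.] Every pair $(\bar u,\bar y)$ with $\bar y\in S(\bar u)$ is a
  limit of Lipschitz pairs in $L^q\times W^{1,p}$.
\item[2.] The controls of Lipschitz pairs are dense in $L^q$.
\end{itemize}
\end{proposition}

\begin{proof}
Ad 1. Let $\bar\xi=\bar u-A(\bar y,\bar y')$ and extend
$(\bar y,\bar\xi)$ by $(y_0,\xi_0)$ to negative times. For a.e.
$a\in(0,\tau)$, all points $(y_i,\xi_i):=(\bar y,\bar\xi)(t_i-a)$ belong
to $\partial\phi_1$. As $\tau\to0$, the step function with values $v_i$
tends to $\bar y'$ in $L^p$, uniformly in $a$. The mean over $a$ of
$$\sum_{i=1}^N\int_{I_i}\big(\|\xi_i-\bar\xi\|^q+\|\xi_{i-1}-\bar\xi\|^q\big)\dt$$
is at most
$\tau^{-1}\iint_{|t-t'|\leq2\tau}\|\bar\xi(t')-\bar\xi(t)\|^q\,\d t'\dt$,
where $t,t'\leq T$. This tends to $0$ by the continuity of translations.
We choose $a=a(\tau)$ so that the sum tends to $0$, apply Lemma
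\ref{lem:minty}, and let first $\tau\to0$ and then $\gamma\to0$. The
controls converge by \eqref{eq:nem}.

Ad 2. It is enough to approximate a continuous $u$. Set $y_{-1}=y_0$ and
$f_i=u(t_i)-D\phi_2(y_{i-1})$, where $y_i$, for $i\geq1$, minimizes the
convex and coercive functional
$$y\mapsto\tau\psi\big(y_{i-1},(y-y_{i-1})/\tau\big)+\phi_1(y)-(f_i,y).$$
With $w_i=D\psi(y_{i-1},v_i)$ we have
$\xi_i:=f_i-w_i\in\partial\phi_1(y_i)$. We also set $w_0=f_0-\xi_0$.
Comparison with $y_{i-1}$ gives
$$c\tau\|v_i\|^p+\phi(y_i)-\phi(y_{i-1})\leq\tau(u(t_i),v_i)+C\tau^2\|v_i\|^2 .$$
Thus $\sum_i\tau\|v_i\|^p\leq C$ for small $\tau$. In particular,
$\max_i\|y_i-y_{i-1}\|$ and $\max_i\|f_i-f_{i-1}\|$ tend to $0$ with
$\tau$.

Let $P_i=\psi^*(y_{i-1},w_i)\geq0$, so that
$P_i=(w_i,v_i)-\psi(y_{i-1},v_i)$ for $i\geq1$. Monotonicity of
$\partial\phi_1$ reads $(w_i-w_{i-1},v_i)\leq(f_i-f_{i-1},v_i)$, whence
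$$\Gamma(y_{i-2},v_i,w_{i-1})\leq P_{i-1}-P_i+\psi(y_{i-2},v_i)
-\psi(y_{i-1},v_i)+(f_i-f_{i-1},v_i).$$
As $P_0$ does not depend on $\tau$, \eqref{eq:growth} gives
$\sum_i\tau\,\Gamma(y_{i-2},v_i,w_{i-1})\to0$. By Lemma \ref{lem:diss}.2
and \eqref{eq:nem}, we infer $\sum_i\tau\|w_i-w_{i-1}\|^q\to0$, and
therefore $\sum_i\tau\|\xi_i-\xi_{i-1}\|^q\to0$. Since
$u(t_i)=A(y_{i-1},v_i)+\xi_i$, Lemma \ref{lem:minty} and \eqref{eq:nem}
provide a Lipschitz pair whose control has distance at most
$C\gamma^{1/p}+o(1)$ from $u$ as $\tau\to0$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Steering all solutions}\label{sec:steer}

We now construct controls which drive all solutions from one state to a
nearby one. Errors are measured by
$$d(y,\tilde y):=\|y-\tilde y\|+\big(\phi(y)-\phi(\tilde y)\big)^+ .$$
The essential point of the next lemma is that the bound \eqref{eq:price}
does not depend on the precision $\delta$.

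\begin{lemma}[One step]\label{lem:step}
For all $R\geq1$ there exist $\kappa_0\in(0,1)$ and $C_R>0$ with the
following property. Let $\kappa\in(0,\kappa_0]$, $\tau>0$, and
$(y^0,\xi^0),(y^1,\xi^1)\in\partial\phi_1$. Set $v=(y^1-y^0)/\tau$ and
assume that
$$(y^0,v)\in K_R,\qquad\tau+\|\xi^1-\xi^0\|\leq\kappa^2 .$$
Then, for all $\delta>0$ there are $u\in L^2(0,\tau;H)$ and $\delta'>0$
such that
\begin{equation}\label{eq:price}
  \frac1\tau\int_0^\tau\|u-A(y^0,v)-\xi^0\|^2\dt\leq C_R\kappa^2
\end{equation}
and every solution $y$ on $[0,\tau]$ with forcing $u+f$ satisfies
\begin{equation}\label{eq:steer}
  \max\{d(y(0),y^0),\|f\|_q\}\leq\delta' \ \ \Rightarrow \ \
  \begin{cases} d(y(\tau),y^1)\leq\delta,\\
  \|y-y^0\|_\infty\leq2R\tau+\delta .\end{cases}
\end{equation}
\end{lemma}

\begin{proof}
In this proof, $c$ and $C$ depend only on $R$, $\psi$, and $\phi_2$. Set
$$\varphi(y):=\phi_1(y)-\phi_1(y^0)-(\xi^0,y-y^0)\geq0,\qquad
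\theta^1:=\xi^1-\xi^0,$$
so that $(y^0,0)$ and $(y^1,\theta^1)$ belong to $\partial\varphi$.

\smallskip
{\it Step 1: the arc.} There is $z\in H^2(0,\tau;H)$ with
\begin{equation}\label{eq:arc}
  \tau z''\in\partial\varphi(z) \ \text{a.e.},\quad z(0)=y^0,\quad
  z(\tau)=y^1,\quad\tau^{1/2}\|z''\|_2\leq C\kappa .
\end{equation}
This boundary-value problem is classical \cite{Barbu,Brezis72}. We recall
the argument in order to obtain the bound. Let $\varphi_\mu$ be the
Moreau envelope of $\varphi$, and let $z_\mu$ minimize
$\int_0^\tau(\tau\|z'\|^2/2+\varphi_\mu(z))\dt$ with the given
endpoints. Then $\tau z_\mu''=\eta_\mu:=D\varphi_\mu(z_\mu)$. We have
$\eta_\mu(0)=0$, $\|\eta_\mu(\tau)\|\leq\|\theta^1\|$, and
$(\eta_\mu',z_\mu')\geq0$. The quantity
$N_\mu=\tau^{1/2}\|z_\mu''\|_2$ bounds $\|z_\mu'-v\|_\infty$, and an
integration by parts gives
$$N_\mu^2=\int_0^\tau(\eta_\mu,z_\mu'')\dt\leq
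(\eta_\mu(\tau),z_\mu'(\tau))\leq\kappa^2(R+N_\mu).$$
Hence $N_\mu\leq C\kappa$. Since
$\eta_\mu\in\partial\varphi(z_\mu-\mu\eta_\mu)$, monotonicity yields
$$\tau\|z_\mu'-z_\nu'\|_2^2=-\int_0^\tau(\eta_\mu-\eta_\nu,z_\mu-z_\nu)\dt
\leq C(\mu+\nu).$$
As $\mu\to0$, the curves $z_\mu$ thus converge strongly in $H^1$ and
weakly in $H^2$, and the limit satisfies \eqref{eq:arc}.

For small $\kappa_0$ we have $\|z'-v\|_\infty\leq C\kappa\leq1/(2R)$. In
particular, $\|z'\|\leq2R$ and $(z,z')\in K_{3R}$. By the chain rule,
$\varphi\circ z$ is continuous and bounded by $C$. Define
$$B:=D^2\psi(z,z'),\qquad M:=B^{-1},\qquad k:=1+\|z''\| .$$
The operators $B$ and $M$ are symmetric and lie between $cI$ and $CI$.
By (A3), their increments over any interval are bounded by $C\int k$. As
$H$ is separable, they are strongly differentiable a.e., with
$\|B'\|+\|M'\|\leq Ck$.

\smallskip
{\it Step 2: the control.} For $\lambda\in(0,\tau/4)$, let $\hat z(t)$ be
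the minimizer of
$$y\mapsto\varphi(y)+\frac1{2\lambda}\big(B(t)(y-z(t)),y-z(t)\big)$$
and set $\theta=B(z-\hat z)/\lambda$. Then,
$$\theta\in\partial\varphi(\hat z),\qquad\hat z=z-\lambda M\theta,\qquad
\theta(0)=0 .$$
Minimality gives
$\varphi(\hat z)+\lambda(M\theta,\theta)/2\leq\varphi(z)$. Monotonicity
between $(\hat z,\theta)$ and $(z,\tau z'')$ gives
$(\theta,M\theta)\leq(\tau z'',M\theta)$. Therefore,
\begin{equation}\label{eq:theta}
  \varphi(\hat z)\leq\varphi(z),\qquad
  \|\theta\|_\infty\leq C\lambda^{-1/2},\qquad
  \|\theta\|\leq C\tau\|z''\| \ \text{a.e.}
\end{equation}
Monotonicity between two times $t$ and $t'$ gives
$$c\lambda\|\theta(t')-\theta(t)\|\leq\|z(t')-z(t)\|
+\lambda\|M(t')-M(t)\|\,\|\theta(t')\|,$$
so that $\theta$ and $\hat z$ belong to $H^1(0,\tau;H)$. We choose
$$u:=A(z,z')+\xi^0+\theta .$$
By \eqref{eq:arc} and \eqref{eq:theta}, the bound \eqref{eq:price} holds
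for every $\lambda$. With $b:=1+\|\theta\|$, we also have
$\|k\|_2\leq C\kappa\tau^{-1/2}$ and $\|b\|_2\leq C\tau^{1/2}$, whence
\begin{equation}\label{eq:kb}
  \|k\|_2\|b\|_2\leq C\kappa .
\end{equation}
Below, the symbol $o(\cdot)$ refers to $\lambda\to0$, with $z$ and
$\kappa$ fixed.

\smallskip
{\it Step 3: increments of $\theta$.} Let $t_*=\tau-2\lambda$ and write
$\Delta a(t)=a(t+\lambda)-a(t)$ for $t\in[0,t_*]$. We have
\begin{equation}\label{eq:dz}
  \Delta\hat z=\lambda(z'+r-M\Delta\theta),\quad\text{where}\quad
  r:=\frac{\Delta z}\lambda-z'-(\Delta M)\,\theta(\cdot+\lambda).
\end{equation}
Set $Q:=(\Delta\theta,z'+r)$. We claim that, for small $\lambda$,
\begin{equation}\label{eq:Q}
  \|r\|\leq1,\quad\|\Delta\theta\|\leq C,\quad c\|\Delta\theta\|^2\leq Q,
  \quad\int_0^{t_*}(Q+\|r\|)\dt\leq C\kappa\lambda .
\end{equation}
Indeed, $\|r(t)\|\leq C\,b(t+\lambda)\int_t^{t+\lambda}k$. As
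$k\in L^2(0,\tau)$, its integrals over intervals of length $2\lambda$ are
uniformly $o(\lambda^{1/2})$. By \eqref{eq:theta} we get
$\|r\|_\infty=o(1)$, and by \eqref{eq:kb} we get
$\int_0^{t_*}\|r\|\dt\leq C\kappa\lambda$. The inequality
$(\Delta\theta,\Delta\hat z)\geq0$ reads
$(M\Delta\theta,\Delta\theta)\leq Q$. This proves the third bound in
\eqref{eq:Q}, and hence the second. It remains to estimate
\begin{align*}
  \int_0^{t_*}(\Delta\theta,z')\dt
  &=\int_{t_*}^{t_*+\lambda}(\theta,z')\dt-\int_0^\lambda(\theta,z')\dt\\
  &\quad-\int_0^{t_*}\big(\theta(\cdot+\lambda),\Delta z'\big)\dt .
\end{align*}
The last term is at most $C\kappa\lambda$ by \eqref{eq:kb}. For the other
two, monotonicity with respect to $(y^0,0)$ and $(y^1,\theta^1)$ gives
$$(\theta,z-y^0)\geq0,\qquad
(\theta-\theta^1,y^1-z)\leq-\lambda(\theta-\theta^1,M\theta)
\leq C\lambda\|\theta^1\|^2 .$$
We divide the first inequality by $t\in(0,\lambda)$ and the second by
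$\tau-t\in(\lambda,2\lambda)$. The resulting difference quotients of $z$
differ from $z'(t)$ by $o(\lambda^{1/2})$. By \eqref{eq:theta}, it
follows that $(\theta,z')\geq-o(1)$ on $(0,\lambda)$ and
$(\theta,z')\leq C\kappa+o(1)$ on $(t_*,t_*+\lambda)$. This proves
\eqref{eq:Q}.

\smallskip
{\it Step 4: a Lyapunov functional.} Let $y$ be a solution with forcing
$u+f$, and set
$$x:=y-\hat z,\qquad s:=y'-z',\qquad\zeta:=f+A(z,z')-A(y,y').$$
The equation states that $\theta+\zeta\in\partial\varphi(y)$ a.e. Define
\begin{equation}\label{eq:L}
  \calL:=\varphi(y)-\varphi(\hat z)-(\theta,x)+\frac1{2\lambda}(Bx,x)
  \geq\frac c\lambda\|x\|^2 .
\end{equation}
By the chain rule, the sum of the first three terms has derivative
$(\zeta,y')-(\theta',x)$. Since $x'=s+\lambda M\theta'+\lambda M'\theta$,
the terms containing $\theta'$ cancel, and
\begin{align}
  \calL'&=(\zeta,s)+\frac1\lambda(Bs+\zeta,x)
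  +\Big((\zeta,z')-\frac1\lambda(\zeta,x)\Big)\nonumber\\
  &\quad+(Bx,M'\theta)+\frac1{2\lambda}(B'x,x).\label{eq:dL}
\end{align}
We estimate the right-hand side at times $t\leq t_*$ at which
\begin{equation}\label{eq:tube}
  \|x\|\leq\rho\lambda,
\end{equation}
where $\rho\in(0,1]$ is chosen next. Write $\zeta=h-\sigma$, with
$$\sigma:=D\psi(z,y')-D\psi(z,z'),\qquad h:=f+A(z,y')-A(y,y').$$
Lemma \ref{lem:diss}.1 provides $c_0$ and $C_0$ such that
$(\sigma,s)\geq4c_0g(s)$ and $\|\sigma-Bs\|\leq C_0g(s)$. Letting
$\rho=\min\{1,c_0/C_0\}$, we obtain
\begin{equation}\label{eq:one}
  (\zeta,s)+\frac1\lambda(Bs+\zeta,x)\leq-3c_0g(s)+\|h\|(1+\|s\|).
\end{equation}

For the third term in \eqref{eq:dL}, we use the cyclic monotonicity of
$\partial\varphi$ at the three points $y$, $\hat z+\Delta\hat z$, and
$\hat z$, namely,
$$(\theta+\zeta,\Delta\hat z-x)-(\theta+\Delta\theta,\Delta\hat z)
+(\theta,x)\leq0 .$$
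This reads
$(\zeta,\Delta\hat z)\leq(\zeta,x)+(\Delta\theta,\Delta\hat z)$. With
$n:=\|M\Delta\theta-r\|$, identity \eqref{eq:dz} turns it into
$(\zeta,z')-(\zeta,x)/\lambda\leq Q+n\|\zeta\|$. By \eqref{eq:Q} we have
$n\leq C$ and $n^2+n^p\leq C(Q+\|r\|)$. Moreover,
$n\|\sigma\|\leq c_0g(s)+C(n^2+n^p)$ by Lemma \ref{lem:diss}.1 and the
Young inequality. Hence,
\begin{equation}\label{eq:two}
  (\zeta,z')-\frac1\lambda(\zeta,x)\leq c_0g(s)+C(Q+\|r\|+\|h\|).
\end{equation}

The last two terms in \eqref{eq:dL} are bounded by $C\lambda kb$.
Finally, \eqref{eq:tube} and \eqref{eq:theta} give
$\|y-z\|\leq C\lambda b\leq C\lambda^{1/2}$. By (A1) and (A2),
$$\|h\|(1+\|s\|)\leq\|f\|(1+\|s\|)+C\lambda b+C\lambda^{1/2}g(s).$$
For small $\lambda$, the term $-2c_0g(s)$ left by \eqref{eq:one} and
\eqref{eq:two} absorbs all contributions depending on $s$, again by the
Young inequality. We conclude that, under \eqref{eq:tube},
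\begin{equation}\label{eq:final}
  \calL'\leq C\big(Q+\|r\|+\lambda kb+\|f\|+\|f\|^q\big).
\end{equation}

\smallskip
{\it Step 5: conclusion.} Assume the left-hand side of \eqref{eq:steer}.
Recall that $\hat z(0)=y^0$ and $\theta(0)=0$, and that $\phi$ differs
from $\varphi$ by a continuous function. Given $\lambda$, we can thus
choose $\delta'<\rho\lambda$ so small that
$$\calL(0)+\int_0^\tau(\|f\|+\|f\|^q)\dt\leq\kappa\lambda .$$
Then \eqref{eq:tube} holds strictly at $t=0$. As long as it holds and
$t\leq t_*$, estimates \eqref{eq:final}, \eqref{eq:Q}, and \eqref{eq:kb}
give $\calL\leq C\kappa\lambda$. By \eqref{eq:L}, this implies
$\|x\|\leq C\kappa^{1/2}\lambda$. We now fix $\kappa_0$ so that
$C\kappa_0^{1/2}\leq\rho/2$. By continuity, \eqref{eq:tube} holds on all
of $[0,t_*]$.

On this interval we therefore have $\|y-z\|\leq C\lambda^{1/2}$ and
$$\varphi(y)\leq\varphi(\hat z)+(\theta,x)+\calL\leq\varphi(z)+C\lambda^{1/2}.$$
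As $\varphi\circ z$ is continuous, $d(y(t_*),y^1)=o(1)$, uniformly in $y$
and $f$. On $[t_*,\tau]$ we use \eqref{eq:energy}. By \eqref{eq:theta},
$\|u\|$ is dominated by a function in $L^2(0,\tau)$ which is independent
of $\lambda$, so that $\int_{t_*}^\tau\|u+f\|^q\dt=o(1)$. It follows that
$\phi(y(\tau))\leq\phi(y^1)+o(1)$. As $\phi$ is bounded below, it also
follows that $\int_{t_*}^\tau\|y'\|^p\dt$ is bounded, and hence
$\int_{t_*}^\tau\|y'\|\dt=o(1)$. Thus,
$\|y-z\|_\infty+d(y(\tau),y^1)=o(1)$, and \eqref{eq:steer} holds for
small $\lambda$.
\end{proof}

The cyclic monotonicity in Step 4 is what produces an error of order
$\lambda$, rather than $\lambda^{1/2}$. This is reminiscent of the
optimal error estimates for the implicit Euler scheme \cite{Rulla,NSV}.
The full order is needed here, since \eqref{eq:one} rests on
\eqref{eq:tube}.

Lemma \ref{lem:step} requires a nonzero velocity. States which are pinned
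by the energy are treated separately.

\begin{lemma}[Rest]\label{lem:rest}
Let $\xi^0$ be an interior point of $\partial\phi_1(y^0)$, let $y^1=y^0$,
and let $u\equiv A(y^0,0)+\xi^0$. For all $\delta>0$ there is $\delta'>0$
such that \eqref{eq:steer} holds.
\end{lemma}

\begin{proof}
We have $u=D\phi_2(y^0)+\xi^0$. As $\xi^0$ is an interior point, the
function $V(y)=\phi(y)-\phi(y^0)-(u,y-y^0)$ satisfies
$V(y)\geq c\|y-y^0\|$ on a ball around $y^0$. Along solutions,
$(V\circ y)'=(f-D\psi(y,y'),y')\leq C\|f\|^q$. Hence $V(y)\leq C\delta'$
for small $\delta'$. The curve $y$ then cannot leave the ball, and
$d(y,y^0)\leq C\delta'$ on $[0,\tau]$.
\end{proof}

\begin{proposition}[Steering]\label{prop:steer}
Let $(\bar u,\bar y)$ be a Lipschitz pair and $\delta>0$. There is a
nonempty open ball $\calB\subset L^q$ such that
$$\|u-\bar u\|_q<\delta\quad\text{and}\quad\|y-\bar y\|_\infty<\delta
\qquad\forall u\in\calB, \ y\in S(u).$$
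\end{proposition}

\begin{proof}
Let $\bar\xi=\bar u-A(\bar y,\bar y')$, fix $\gamma\in(0,1)$, and set
$(y_i,\xi_i)=(\bar y,\bar\xi)(t_i)$ for $\tau=T/N$. We split each $I_i$
into finitely many steps of equal length, leading from $y_{i-1}$ to
$y_i$.
\begin{itemize}
\item If $\|v_i\|\geq\gamma$, we take a single step from
  $(y_{i-1},\xi_{i-1})$ to $(y_i,\xi_i)$.
\item If $0<\|v_i\|<\gamma$, we take an odd number of steps back and
  forth between these two points, chosen so that the speed lies in
  $[\gamma,3\gamma]$.
\item If $v_i=0$ and $\xi_i$ is interior to $\partial\phi_1(y_i)$, we
  rest at $(y_i,\xi_i)$ as in Lemma \ref{lem:rest}.
\item If $v_i=0$ and $\xi_i$ is not interior, we pick
  $m\notin\partial\phi_1(y_i)$ with $\|m-\xi_i\|<\gamma\tau$. Let
  $(\tilde y,\tilde\xi)\in\partial\phi_1$ solve
  $\tilde y+\tilde\xi=y_i+m$. Then $0<\|\tilde y-y_i\|<\gamma\tau$ and
  $\|\tilde\xi-\xi_i\|<\gamma\tau$. We take an even number of steps back
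  and forth between $(y_i,\xi_i)$ and $(\tilde y,\tilde\xi)$, again with
  speed in $[\gamma,3\gamma]$.
\end{itemize}
Since $\bar y$ and $\bar\xi$ are Lipschitz, Lemma \ref{lem:step} applies
to all moving steps if $\tau$ is small. Here $\kappa^2=C\tau$, and $R$
depends on $\gamma$ but not on $\tau$. For each step in $I_i$, the vector
$A(y^0,v)+\xi^0$ differs from $A(y_i,v_i)+\xi_i$ by at most
$C(\gamma+\tau)$, with $C$ independent of $\gamma$. The step function
with the latter values tends to $\bar u$ in $L^q$. By \eqref{eq:price}
and $q\leq2$, any concatenation $\hat u$ of the controls given by the two
lemmas satisfies
$$\|\hat u-\bar u\|_q\leq C\gamma+o(1)\quad\text{as}\ \tau\to0,$$
whatever precisions are prescribed. We fix first $\gamma$ and then $\tau$
so that the right-hand side is below $\delta/2$, and so that
$\|y^0-\bar y(t)\|+2R\tau<\delta/2$ throughout each step.

The precisions are now chosen backward in time. In the last step we
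prescribe $\delta/2$. In each earlier step we prescribe the minimum of
$\delta/2$ and of the number $\delta'$ of the following step. This
determines $\hat u$. Let $\calB$ be a ball centered at $\hat u$, with
radius smaller than $\delta/2$ and than all the numbers $\delta'$. If
$u\in\calB$ and $y\in S(u)$, then $y(0)=y_0$, and \eqref{eq:steer}
applies to each step in turn.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Generic well-posedness and optimal control}\label{sec:main}

We call a control $u\in L^q$ {\it well-posed} if $S(u)$ consists of
exactly one curve $y$ and
$$u_n\to u \ \text{in} \ L^q, \quad G(u_n,y_n)\to0
\quad\Rightarrow\quad y_n\to y \ \text{in} \ W^{1,p}.$$

\begin{theorem}[Generic well-posedness, reverse approximation]\label{thm:main}
Let $p\geq2$ and assume {\rm (A1)--(A3)}. Then,
\begin{itemize}
\item[1.] the well-posed controls form a dense $G_\delta$ subset of
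  $L^q(0,T;H)$;
\item[2.] for all $\bar u\in L^q(0,T;H)$ and $\bar y\in S(\bar u)$ there
  are well-posed controls $u_n\to\bar u$ in $L^q(0,T;H)$ whose solutions
  converge to $\bar y$ in $W^{1,p}(0,T;H)$.
\end{itemize}
\end{theorem}

\begin{proof}
Ad 1. Let $\calU_j$ be the union of all open balls $\calB\subset L^q$
such that $\bigcup_{u\in\calB}S(u)$ has diameter at most $1/j$ in the
uniform norm. This set is open, and it is dense by Propositions
\ref{prop:dense}.2 and \ref{prop:steer}. By the Baire Theorem,
$\calU=\bigcap_j\calU_j$ is a dense $G_\delta$ set. It contains all
well-posed controls, by their definition.

Conversely, let $u\in\calU$, $u_n\to u$, and $G(u_n,y_n)\to0$. Such
sequences exist by Proposition \ref{prop:dense}.2. By Lemma
\ref{lem:closed}.1 and the definition of $\calU$, the sequence $y_n$ is
Cauchy in the uniform norm. By Lemma \ref{lem:closed}.2, it converges in
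$W^{1,p}$ to an element of $S(u)$. As $S(u)$ has diameter zero, $u$ is
well-posed.

Ad 2. Propositions \ref{prop:dense}.1 and \ref{prop:steer} provide open
balls $\calB_n$ within distance $1/n$ of $\bar u$, all of whose solutions
are uniformly within $1/n$ of $\bar y$. Choose $u_n\in\calB_n\cap\calU$
and apply Lemma \ref{lem:closed}.2.
\end{proof}

Part 1 includes existence for generic forces without any compactness.
Part 2 is the one which matters for control, since it shows that no
solution is lost by restricting to well-posed controls.

\begin{theorem}[Best case and worst case]\label{thm:control}
Let $p\geq2$, assume {\rm (A1)--(A3)}, and let
$F:L^q\times W^{1,p}\to[0,\infty)$ be continuous. Define $J$ by
\eqref{eq:worst} and set $E_\epsi=F+\epsi^{-1}G$.
\begin{itemize}
\item[1.] If $U\subset L^q$ is nonempty and open, then
  $$\inf\{F(u,y) \ : \ u\in U, \ y\in S(u)\}=\inf_UJ .$$
\item[2.] If $\phi$ has compact sublevels and $U\subset L^q$ is nonempty
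  and compact, then \eqref{eq:best} has a solution, and its value $m$
  satisfies
  $$\lim_{\epsi\to0}\,\inf_{U\times W^{1,p}}E_\epsi=m=
  \lim_{\delta\to0}\,\inf\{J(u) \ : \ {\rm dist}(u,U)<\delta\}.$$
\end{itemize}
\end{theorem}

\begin{proof}
Ad 1. The inequality $\leq$ is clear. Given $\bar u\in U$ and
$\bar y\in S(\bar u)$, the controls $u_n$ of Theorem \ref{thm:main}.2
belong to $U$ for large $n$, and $J(u_n)\to F(\bar u,\bar y)$.

Ad 2. Let $u_n\to u$ and $G(u_n,y_n)\to0$. By Lemma \ref{lem:closed}.1
and \eqref{eq:energy}, the curves $y_n$ are eventually equicontinuous and
contained in one sublevel of $\phi$. By the Ascoli--Arzel\`a Theorem and
Lemma \ref{lem:closed}.2, a subsequence converges in $W^{1,p}$ to an
element of $S(u)$. Together with Proposition \ref{prop:dense}.2, this
shows that $S(u)$ is never empty and that $m$ is attained.

We have $\inf E_\epsi\leq m$. Almost minimizers of $E_\epsi$ hence
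satisfy $G\to0$, and they accumulate strongly at admissible pairs. This
gives the first equality, which is the convergence result of \cite{PS}.
By part 1, the infimum of $J$ over $\{{\rm dist}(u,U)<\delta\}$ equals
that of $F$ over the corresponding pairs, and is thus at most $m$. As
$\delta\to0$, almost optimal pairs accumulate strongly at admissible
pairs for \eqref{eq:best}. The second equality follows.
\end{proof}

\subsection{An example}\label{sec:ex}
We show that uniqueness does fail under (A1)--(A3), by adapting the
spiral known from oblique reflection in a quadrant \cite{BK}. Let
$H=\Rz^2$, $p=2$, $T=1$, and $y_0=0$, and let $\phi$ be the indicator
function of $[0,1]^2$. The disc with center $(2,2)$ and radius $3$
contains the origin in its interior. Let $\psi$ be one half of the square
of its Minkowski gauge. This function is positively $2$-homogeneous and,
away from the origin, smooth with positive definite Hessian. The points
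$(-1,2)$ and $(2,-1)$ lie on the circle, and
$$D\psi(-1,2)=(-1,0),\qquad D\psi(2,-1)=(0,-1).$$
Let $\bar y$ be the polygonal curve with $\bar y(0)=0$ and
$$\bar y(4^{-j})=(4^{-j},0)\quad(j\geq0),\qquad
\bar y(2\cdot4^{-j})=(0,2\cdot4^{-j})\quad(j\geq1).$$
Its velocity alternates between $(-1,2)$ and $(2,-1)$, and it solves
\eqref{eq:flow} for $\bar u:=D\psi(\bar y')$. On the other hand, both
components of $\bar u$ are nonpositive, so that
$\bar u\in\partial\phi(0)$. Hence $y\equiv0$ is a second solution.

Take $F(u,y)=\|u-\bar u\|_2^2+\|y-\bar y\|_2^2$. For every $\epsi$, the
unique minimizer of $E_\epsi$ is $(\bar u,\bar y)$, with value $0$. Still,
applying $\bar u$ may leave the system at rest. In fact, $J(u)>0$ for all
$u$, while $\inf J=0$ by Theorem \ref{thm:control}.1. The worst-case
infimum thus need not be attained. The choice $U=\{\bar u\}$ shows that
one cannot set $\delta=0$ in Theorem \ref{thm:control}.2.

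The positivity of the Hessian in (A3) cannot be omitted either. Let
$H=\Rz$, $\phi=0$, and $y_0=0$, and let $\psi(v)$ be smooth, satisfy
(A2), and be affine on $[1,2]$. If a solution is the only one for its
control, then $y'\notin[1,2]$ a.e. The solution $\bar y(t)=3t/2$ is
therefore not a strong limit of such solutions.

\subsection{Applications}\label{sec:appl}
Assumptions (A2)--(A3) hold for $\psi(y,v)=\beta(y)\|v\|^p$, if
$p\geq2$ and $\beta$ is Lipschitz, bounded, and uniformly positive. In
$\Rz^d$, they hold for the $p$-th power of any smooth gauge with
positively curved unit sphere. In both cases, Theorem \ref{thm:main}
applies to every energy satisfying (A1).

As for PDEs, let $\Omega\subset\Rz^n$ be open and bounded, with $n\leq6$,
and let $H=H^1_0(\Omega;\Rz^d)$ and $p=2$. Consider
$$\psi(v)=\int_\Omega\Big(\frac\nu2|\nabla v|^2+j(v)\Big)\d x,\qquad
\phi(y)=\int_\Omega\big(W(\nabla y)+V(y)\big)\d x .$$
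Here $\nu>0$, and $j\geq j(0)=0$ is convex with a bounded and Lipschitz
Hessian. The densities $W$ and $V$ are arbitrary convex, lower
semicontinuous functions with values in $[0,\infty]$. The embedding
$H\subset L^3(\Omega;\Rz^d)$ gives (A3). Identifying $H$ with its dual,
\eqref{eq:flow} is the variational formulation of the Kelvin--Voigt
system with nonlinear drag
$$-\nu\Delta y_t+Dj(y_t)-{\rm div}\,\partial W(\nabla y)+\partial V(y)\ni u .$$
This includes obstacles, gradient constraints, the total variation, and
the $r$-Laplacian. If $\partial\phi(y_0)\neq\emptyset$, the system is
well-posed for a dense $G_\delta$ set of loads
$u\in L^2(0,T;H^{-1}(\Omega;\Rz^d))$. Each of its solutions can be
enforced, up to any error, by an arbitrarily small change of the load.

\end{document}
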